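\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{times}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\thh}{\widehat{\boldsymbol{\theta}}_\beta}
\newcommand{\tht}{\widetilde{\boldsymbol{\theta}}_\beta}
\newcommand{\bde}{\boldsymbol{\delta}}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\ph}{\widehat{\mathbf{p}}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
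\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\DPD}{\mathrm{DPD}_\beta}
\newcommand{\law}{\xrightarrow{\;\mathcal{L}\;}}

\title{A short proof of the chi-square limit of robust Rao-type tests\\
under cyclic-stress accelerated tests and interval monitoring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a cyclic-stress accelerated life test (CyALT) with interval monitoring, the
stress alternates between two levels and only the numbers of failures between
inspections are observed. For log-normal lifetimes, Jaenada, Pardo and Prajapat
proposed robust tests based on the density power divergence. Their main theorem
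states that the Rao-type statistic for a composite null hypothesis with $r$
restrictions is asymptotically $\chi^2_r$. This paper gives a short,
self-contained proof. An elementary two-sided bound on the divergence and an
explicit inverse of the model give the existence, consistency and rate of the
restricted estimator in one step. A first-order expansion of the cell
probabilities and the restrictions then gives the limit. The proof uses no
Lagrange multiplier, no Hessian and no limit law for an estimator. The same
expansion yields the limits of the Wald-type statistics.
\end{abstract}

\noindent\textbf{Keywords:} Accelerated life testing; Cyclic-stress loading;
Density power divergence; Interval censoring; Wald and Rao tests.\\[2pt]
\textbf{MSC 2020:} 62F03, 62F05, 62F35, 62N05

\section{Introduction}

Accelerated life tests make durable products fail sooner by raising the stress
applied to them. When the stress in service is periodic, the test stress is made
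periodic too, which gives a cyclic-stress accelerated life test (CyALT). If the
units are examined only at scheduled times, the data are multinomial counts, and
a few anomalous counts can distort likelihood-based inference. The density power
divergence (DPD) of \citet{BHHJ} is a standard remedy.

\citet{BMMP} built Wald-type tests on the minimum DPD estimator, and \citet{BGMP}
built the corresponding Rao-type tests. \citet{BJP} adapted the latter to
interval-monitored step-stress experiments. For the log-normal CyALT model,
\citet{JPPa} studied estimation, relying on the general theory of \citet{GB}, and
\citet{JPPb} developed both families of tests. The main theorem of \citet{JPPb},
the last one in their Section~5, is the chi-square limit of the Rao-type
statistic under a composite null hypothesis. It is Theorem~\ref{thm:main} below.

Two routes to such a limit are known. \citet{BGMP} and \citet{JPPb} follow
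\citet{AS}. They introduce Lagrange multipliers, expand the score, invert a
bordered matrix and obtain the limit law of the restricted estimator. The proof
in \citet{JPPb} takes the $\sqrt K$-consistency of that estimator for granted,
$K$ being the sample size. A shorter route is the $C(\alpha)$ argument of
\citet{Neyman}, extended to nonlinear restrictions by \citet{Smith} and to
estimating functions by \citet{DTT}; see also \citet[eq.~(2.8)]{DT}. It avoids
the multipliers, but it assumes a $\sqrt K$-consistent restricted estimator and a
stochastic expansion of the score. To apply it, one must still prove that the
estimator exists, that it is consistent and that it has the right rate, and one
must expand the score. For multinomial models, the classical treatment of the
estimator is that of \citet{Birch}, who dealt with maximum likelihood under a
strong identifiability condition. \citet{Martin} recently proved under Birch's
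conditions that the unrestricted minimum DPD estimator is locally a smooth
function of the cell frequencies, and verified these conditions for an
exponential step-stress model.

The present proof shortens the second route in two places. First, existence,
consistency and rate all come from the single chain of
inequalities~\eqref{eq:chain}. It holds over the whole parameter space and does
not involve the restrictions, so no preliminary localization and no expansion of
the loss are needed. Second, the score is never differentiated. It is a matrix
times the vector of residuals, and continuity of that matrix is enough. The only
probabilistic tools are the multinomial central limit theorem and Slutsky's lemma.

Several ingredients are borrowed. The cancellation in
Proposition~\ref{prop:expansion} is Neyman's orthogonality. Comparing the loss at
the estimator with the loss at the true value is a standard device, and doing so
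on the scale of the cell probabilities is in the spirit of \citet{Birch}.
Lemma~\ref{lem:bound} comes from the usual integral form of a Bregman divergence;
see \citet{BCC} for Pinsker-type bounds for this family. The asymptotic
equivalence of Wald and score statistics is classical \citep{NM}. The
contribution here is to combine these ideas with an explicit inverse of the CyALT
model into a complete and short proof. No result of the papers above is used.

Section~\ref{sec:model} describes the model and proves the rate of the
estimators. Section~\ref{sec:hyp} states the hypotheses and the expansion on
which the tests rest. Sections~\ref{sec:wald} and~\ref{sec:rao} treat the
Wald-type and Rao-type tests, and Section~\ref{sec:conc} closes with some
comments. The proofs are in Appendix~\ref{app}. The main theorem depends only on
Lemmas~\ref{lem:inverse}--\ref{lem:bound} and Propositions~\ref{prop:rate}
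and~\ref{prop:expansion}.

\section{Model, assumptions and estimation}\label{sec:model}

\subsection{Test scenario}

A total of $K$ units is divided among $R\ge2$ stress conditions. Condition $i$
receives $K_i$ units, and $K_i/K\to\pi_i>0$ as $K\to\infty$. Its stress equals
$s_{iC}$ during a fraction $\tau\in(0,1)$ of each cycle and $s_F$ during the
rest, where $s_F<s_{1C}<\dots<s_{RC}$. We write $c_i=s_{iC}-s_F$.

Inspections take place at times $0<IT_1<IT_2<\dots<IT_L$, and $IT_0=0$. Under
condition $i$, let $n_{ij}$ be the number of failures in $(IT_{j-1},IT_j]$ and
$n_{i,L+1}$ the number of survivors. We take $L\ge2$. The case of a single
inspection is covered by Remark~\ref{rem:one}.

\subsection{Model assumptions}

The parameter is $\bth=(\alpha_0,\alpha_1,\sigma)^\top$, and it ranges over the
open set $\Theta=\mathbb R\times(-\infty,0)\times(0,\infty)$. Under the
cumulative exposure model of \citet{Nelson} with a log-linear link, the
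log-lifetimes are independent, and under condition $i$ they are
$N(\mu_i,\sigma^2)$ with
\begin{equation}\label{eq:mu}
\mu_i=-\ln\big(\tau e^{-\alpha_0-\alpha_1s_{iC}}+(1-\tau)e^{-\alpha_0-\alpha_1s_F}\big)
=\alpha_0+\alpha_1s_F-\ln\big(\tau e^{-\alpha_1c_i}+1-\tau\big).
\end{equation}
The counts therefore form $R$ independent multinomial vectors. Their probability
vectors $\bp_i(\bth)=(p_{i1}(\bth),\dots,p_{i,L+1}(\bth))^\top$ are positive and
smooth in $\bth$, and are determined by
\begin{equation}\label{eq:cdf}
p_{i1}(\bth)+\dots+p_{ij}(\bth)=\Phi\Big(\frac{\ln IT_j-\mu_i}{\sigma}\Big),
\qquad j=1,\dots,L,
\end{equation}
where $\Phi$ is the standard normal distribution function.

Stack the $p_{ij}(\bth)$ into a vector $\bp(\bth)$ of length $N=R(L+1)$, and the
frequencies $\widehat p_{ij}=n_{ij}/K_i$ into $\ph$. Let $\bW(\bth)$ be the
$N\times3$ Jacobian of $\bp$. Let $\bV(\bth)$ be the block-diagonal matrix with
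blocks $(K/K_i)\{\operatorname{diag}(\bp_i)-\bp_i\bp_i^\top\}$. The true
parameter is $\bth_0$. A subscript $0$ on a vector or matrix function denotes its
value at $\bth_0$, with each $K_i/K$ replaced by $\pi_i$. The multinomial central
limit theorem reads
\begin{equation}\label{eq:clt}
\sqrt K\,\be\law N(\bzero,\bV_0),\qquad\text{where }\be=\ph-\bp_0 .
\end{equation}

The parameter can be read off from four of the cell probabilities.

\begin{lemma}\label{lem:inverse}
There is a smooth map $\Psi$, defined on an open subset of $\mathbb R^N$
containing $\bp(\Theta)$, such that $\Psi(\bp(\bth))=\bth$ for all
$\bth\in\Theta$.
\end{lemma}

\subsection{The weighted minimum density power divergence estimator}

Fix $\beta\ge0$. The loss is
\[
\DPD(\bth)=\sum_{i=1}^R\frac{K_i}{K}\sum_{j=1}^{L+1}
d_\beta\big(\widehat p_{ij},p_{ij}(\bth)\big),\qquad
d_\beta(x,y)=y^{1+\beta}-\Big(1+\frac1\beta\Big)xy^\beta+\frac{x^{1+\beta}}{\beta},
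\]
with the limiting form $d_0(x,y)=x\ln(x/y)-x+y$. A weighted minimum DPD estimator
$\thh$ is any minimizer of $\DPD$ over $\Theta$. For $\beta=0$ it is a maximum
likelihood estimator. For every $\beta\ge0$,
\begin{equation}\label{eq:deriv}
\frac{\partial}{\partial y}d_\beta(x,y)=(1+\beta)\,y^{\beta-1}(y-x).
\end{equation}

Let $\bA(\bth)=\bW(\bth)^\top
\operatorname{diag}\big((K_i/K)\,p_{ij}(\bth)^{\beta-1}\big)$. The $\beta$-score
and the two matrices of \citet{JPPb}, written there as sums over the $R$ blocks,
are
\begin{equation}\label{eq:UJK}
\bU_\beta=\bA(\bp-\ph),\qquad \bJ_\beta=\bA\bW,\qquad \bK_\beta=\bA\bV\bA^\top ,
\end{equation}
all functions of $\bth$. By \eqref{eq:deriv}, the gradient of $\DPD$ is
$(1+\beta)\bU_\beta$. The next lemma shows that the inverses in the test
statistics exist, a fact that \citet{JPPb} assume.

\begin{lemma}\label{lem:pd}
The matrices $\bJ_\beta(\bth)$ and $\bK_\beta(\bth)$ are positive definite for
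every $\bth\in\Theta$. So are $\bJ_0=\bA_0\bW_0$ and
$\bK_0=\bA_0\bV_0\bA_0^\top$.
\end{lemma}

The loss is comparable to a squared distance.

\begin{lemma}\label{lem:bound}
For all $\beta\ge0$ and $x,y\in(0,1]$,
\[
\frac{x^\beta}{2+\beta}\,(y-x)^2\;\le\;d_\beta(x,y)\;\le\;\frac{1+\beta}{y}\,(y-x)^2 .
\]
\end{lemma}

Together with Lemma~\ref{lem:inverse}, this controls restricted and unrestricted
minimizers alike.

\begin{proposition}\label{prop:rate}
Let $S$ be any relatively closed subset of $\Theta$ containing $\bth_0$. There is
a constant $C$ such that, with probability tending to one, $\DPD$ attains its
minimum over $S$ and every minimizer $\bth$ satisfies
$\|\bth-\bth_0\|\le C\|\be\|$. In particular, $\bth-\bth_0=O_p(K^{-1/2})$.
\end{proposition}

Estimators and statistics may be given arbitrary values on the events, of
vanishing probability, on which they are undefined. They are functions of the
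counts, so no question of measurability arises.

\section{Hypotheses on the CyALT parameters}\label{sec:hyp}

Let $\bh:\Theta\to\mathbb R^r$, with $1\le r\le3$, be continuously
differentiable, and let the $3\times r$ matrix
$\bH(\bth)=\partial\bh(\bth)^\top/\partial\bth$ have rank $r$. The composite
testing problem is
\begin{equation}\label{eq:H0}
H_0:\ \bh(\bth)=\bzero\qquad\text{against}\qquad H_1:\ \bh(\bth)\ne\bzero .
\end{equation}
A simple null hypothesis is the case $\bh(\bth)=\bth-\bth_0$. A restricted
estimator $\tht$ is any minimizer of $\DPD$ over
$\Theta_0=\{\bth\in\Theta:\bh(\bth)=\bzero\}$. Under $H_0$,
Proposition~\ref{prop:rate} applies to both $\thh$ and $\tht$.

Define
\[
\bB=\bH^\top\bJ_\beta^{-1}\bA,\qquad
\bS=\bH^\top\bJ_\beta^{-1}\bK_\beta\bJ_\beta^{-1}\bH .
\]
The matrix $\bS$ is positive definite by Lemma~\ref{lem:pd}, and \eqref{eq:UJK}
gives
\begin{equation}\label{eq:BW}
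\bB\bW=\bH^\top,\qquad \bB\bV\bB^\top=\bS .
\end{equation}
We shall see that the Wald-type and Rao-type statistics for \eqref{eq:H0} are two
values of one function,
\begin{equation}\label{eq:T}
T_K(\bth)=K\,\bZ(\bth)^\top\bS(\bth)^{-1}\bZ(\bth),\qquad
\bZ(\bth)=\bh(\bth)+\bB(\bth)\big(\ph-\bp(\bth)\big).
\end{equation}
To first order, this function does not depend on where it is evaluated.

\begin{proposition}\label{prop:expansion}
Suppose that $\bh(\bth_0)=\bzero$, and let $\bth_K$ be random points with
$\bth_K-\bth_0=O_p(K^{-1/2})$. Then
\[
\bZ(\bth_K)=\bB_0\be+o_p(K^{-1/2}),\qquad
T_K(\bth_K)=K(\bB_0\be)^\top\bS_0^{-1}(\bB_0\be)+o_p(1).
\]
Consequently $\sqrt K\,\bZ(\bth_K)\law N(\bzero,\bS_0)$ and
$T_K(\bth_K)\law\chi^2_r$.
\end{proposition}

\section{Wald-type tests}\label{sec:wald}

Wald-type tests measure how far the unrestricted estimator is from satisfying the
null hypothesis.

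\begin{definition}[\citealp{JPPb}]
The Wald-type statistics for the simple and the composite null hypothesis are,
respectively,
\begin{align*}
W_K^\beta(\bth_0)&=K(\thh-\bth_0)^\top
\big[(\bJ_\beta^{-1}\bK_\beta\bJ_\beta^{-1})(\bth_0)\big]^{-1}(\thh-\bth_0),\\
W_K^\beta(\thh)&=K\,\bh(\thh)^\top\bS(\thh)^{-1}\bh(\thh).
\end{align*}
\end{definition}

\begin{theorem}\label{thm:wald}
If $\bth_0$ is the true value, then
$\sqrt K(\thh-\bth_0)\law N(\bzero,\bJ_0^{-1}\bK_0\bJ_0^{-1})$ and
$W_K^\beta(\bth_0)\law\chi^2_3$. Under the null hypothesis in \eqref{eq:H0},
$W_K^\beta(\thh)\law\chi^2_r$. At any fixed alternative in $\Theta$, the power of
either test tends to one.
\end{theorem}

\section{Rao-type tests}\label{sec:rao}

Rao-type tests measure the size of the $\beta$-score at a parameter value that
satisfies the null hypothesis.

\begin{definition}[\citealp{JPPb}]\label{def:rao}
Let $\bQ=\bJ_\beta^{-1}\bH(\bH^\top\bJ_\beta^{-1}\bH)^{-1}$. The Rao-type
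statistic for \eqref{eq:H0} is
\[
R_K^\beta(\tht)=K\,\bU_\beta^\top\bQ\,\big[\bQ^\top\bK_\beta\bQ\big]^{-1}\bQ^\top\bU_\beta ,
\]
with every factor evaluated at $\tht$.
\end{definition}

We can now state the main theorem.

\begin{theorem}\label{thm:main}
Let $\beta\ge0$, and let the true value satisfy $\bh(\bth_0)=\bzero$. Then $\tht$
exists with probability tending to one and, for any choice of the minimizer,
\[
R_K^\beta(\tht)\law\chi^2_r\qquad\text{as }K\to\infty .
\]
Moreover, $R_K^\beta(\tht)-W_K^\beta(\thh)\to0$ in probability.
\end{theorem}

\begin{remark}
For a simple null hypothesis, $\tht=\bth_0$ and $\bQ=\bI$. The theorem then says
that $K\,\bU_\beta(\bth_0)^\top\bK_\beta(\bth_0)^{-1}\bU_\beta(\bth_0)\law\chi^2_3$.
\citet{JPPb} also consider tests in which some components of $\bth$ are known.
For these, replace $\Theta$ by the corresponding slice and delete the
corresponding columns of $\bW$ and components of $\Psi$. The proofs of
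Theorems~\ref{thm:wald} and~\ref{thm:main} are unchanged.
\end{remark}

\begin{remark}\label{rem:one}
Let $L=1$. All the theorems of this paper remain valid if $\bJ_0$ is nonsingular
and the estimators concerned exist with probability tending to one and are
consistent. The proof in \citet{JPPb} presupposes these conditions for every $L$,
so this case is covered as well. For $L=1$, consistency cannot be deduced from
nonsingularity: when $R=3$, there are two distinct parameter values with the same
cell probabilities at both of which $\bJ_\beta$ is nonsingular.
\end{remark}

\citet{JPPb} reach Theorem~\ref{thm:main} through the limit law of $\tht$. We do
not need that law, but it follows from the same expansion.

\begin{theorem}\label{thm:restricted}
Let $\bP=\bI-\bQ\bH^\top$. Under the null hypothesis in \eqref{eq:H0},
\[
\sqrt K(\tht-\bth_0)\law N\big(\bzero,\ \bP_0\bJ_0^{-1}\bK_0\bJ_0^{-1}\bP_0^\top\big).
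\]
\end{theorem}

The matrix $\bP_0\bJ_0^{-1}$ is symmetric, so this covariance agrees with theirs.

\section{Concluding remarks}\label{sec:conc}

The proof of Theorem~\ref{thm:main} uses two properties of the restricted
estimator: it satisfies the restrictions, and its loss is no larger than that of
the true value. Its estimating equations play no part.

The log-normal CyALT model enters only through the positivity and smoothness of
$\bp$ and through Lemma~\ref{lem:inverse}. The argument therefore applies to any
product-multinomial model with positive, continuously differentiable cell
probabilities and a continuously differentiable left inverse. One example is the
hypothesis of no stress effect, $\alpha_1=0$, which \citet{JPPb} test in their
data analysis although it lies outside $\Theta$. The derivative in
\eqref{eq:gprime} is positive at $\alpha_1=0$, so Lemma~\ref{lem:inverse} holds
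on the larger space $\{\alpha_1<\varepsilon\}$ for some $\varepsilon>0$. Hence the
Rao-type statistic for $\alpha_1=0$ is also asymptotically $\chi^2_1$ under that
hypothesis.

\begin{thebibliography}{99}

\bibitem[Aitchison and Silvey(1958)]{AS}
Aitchison, J. and Silvey, S.~D. (1958). Maximum-likelihood estimation of
parameters subject to restraints. \emph{Annals of Mathematical Statistics},
29:813--828.

\bibitem[Balakrishnan et~al.(2024)]{BJP}
Balakrishnan, N., Jaenada, M., and Pardo, L. (2024). Robust Rao-type tests for
step-stress accelerated life-tests under interval-monitoring and Weibull lifetime
distributions. arXiv:2402.06382.

\bibitem[Basu et~al.(2022)]{BGMP}
Basu, A., Ghosh, A., Mart\'in, N., and Pardo, L. (2022). A robust generalization
of the Rao test. \emph{Journal of Business \& Economic Statistics}, 40:868--879.

\bibitem[Basu et~al.(1998)]{BHHJ}
Basu, A., Harris, I.~R., Hjort, N.~L., and Jones, M.~C. (1998). Robust and
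efficient estimation by minimising a density power divergence. \emph{Biometrika},
85:549--559.

\bibitem[Basu et~al.(2016)]{BMMP}
Basu, A., Mandal, A., Mart\'in, N., and Pardo, L. (2016). Generalized Wald-type
tests based on minimum density power divergence estimators. \emph{Statistics},
50:1--26.

\bibitem[Beretta et~al.(2026)]{BCC}
Beretta, G., Cesari, T., and Colomboni, R. (2026). Generalized Pinsker inequality
for Bregman divergences of negative Tsallis entropies. arXiv:2602.05744.

\bibitem[Birch(1964)]{Birch}
Birch, M.~W. (1964). A new proof of the Pearson--Fisher theorem. \emph{Annals of
Mathematical Statistics}, 35:817--824.

\bibitem[Dufour et~al.(2016)]{DTT}
Dufour, J.-M., Trognon, A., and Tuvaandorj, P. (2016). Generalized $C(\alpha)$
tests for estimating functions with serial dependence. In \emph{Advances in Time
Series Methods and Applications: The A.~Ian McLeod Festschrift}, pages 151--178.
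Springer.

\bibitem[Dufour and Tuvaandorj(2025)]{DT}
Dufour, J.-M. and Tuvaandorj, P. (2025). Mixed LR-$C(\alpha)$-type tests for
irregular hypotheses, general criterion functions and misspecified models.
arXiv:2510.17070.

\bibitem[Ghosh and Basu(2013)]{GB}
Ghosh, A. and Basu, A. (2013). Robust estimation for independent non-homogeneous
observations using density power divergence with applications to linear
regression. \emph{Electronic Journal of Statistics}, 7:2420--2456.

\bibitem[Jaenada et~al.(2026a)]{JPPa}
Jaenada, M., Pardo, L., and Prajapat, K. (2026a). Robust inference for
cyclic-stress accelerated life tests under interval monitoring with lognormal
lifetimes. arXiv:2606.06699.

\bibitem[Jaenada et~al.(2026b)]{JPPb}
Jaenada, M., Pardo, L., and Prajapat, K. (2026b). Robust tests for log-normal
lifetimes under cyclic-stress accelerated tests and interval monitoring.
arXiv preprint, September 2026.

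\bibitem[Mart\'in(2026)]{Martin}
Mart\'in, N. (2026). Checking the cumulative exposure model: cumulative
chi-squared goodness-of-fit tests for interval-monitored step-stress life tests.
arXiv:2611.29374.

\bibitem[Nelson(1980)]{Nelson}
Nelson, W. (1980). Accelerated life testing: step-stress models and data
analyses. \emph{IEEE Transactions on Reliability}, 29:103--108.

\bibitem[Newey and McFadden(1994)]{NM}
Newey, W.~K. and McFadden, D. (1994). Large sample estimation and hypothesis
testing. In \emph{Handbook of Econometrics}, volume~4, pages 2111--2245. Elsevier.

\bibitem[Neyman(1959)]{Neyman}
Neyman, J. (1959). Optimal asymptotic tests of composite statistical hypotheses.
In \emph{Probability and Statistics: The Harald Cram\'er Volume}, pages 213--234.
Wiley.

\bibitem[Smith(1987)]{Smith}
Smith, R.~J. (1987). Alternative asymptotically optimal tests and their
application to dynamic specification. \emph{Review of Economic Studies},
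54:665--680.

\end{thebibliography}

\appendix
\section{Proofs}\label{app}

The first six proofs establish the main theorem. The last three concern the
supplementary statements.

\subsection*{Proof of Lemma \ref{lem:inverse}}

For $i,j\in\{1,2\}$ put $z_{ij}=\Phi^{-1}(p_{i1}+\dots+p_{ij})$. By
\eqref{eq:cdf},
\[
\sigma=\frac{\ln(IT_2/IT_1)}{z_{12}-z_{11}},\qquad \mu_i=\ln IT_1-\sigma z_{i1}.
\]
By \eqref{eq:mu}, $\mu_2-\mu_1$ is a function $g$ of $\alpha_1$ alone. For
$\alpha_1\le0$,
\begin{equation}\label{eq:gprime}
g'(\alpha_1)=\frac{\tau c_2}{\tau+(1-\tau)e^{\alpha_1c_2}}
-\frac{\tau c_1}{\tau+(1-\tau)e^{\alpha_1c_1}}>0,
\end{equation}
because $c_2>c_1>0$. So $g$ maps $(-\infty,0)$ onto an open interval and has a
smooth inverse there. Then $\alpha_1=g^{-1}(\mu_2-\mu_1)$, and \eqref{eq:mu} with
$i=1$ gives $\alpha_0$. These formulas define $\Psi$ on the open set of vectors
for which they make sense. \qed

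\subsection*{Proof of Lemma \ref{lem:pd}}

Differentiating $\Psi(\bp(\bth))=\bth$ shows that $\bW$ has rank $3$, so
$\bJ_\beta$ is positive definite. Suppose that $\bv^\top\bK_\beta\bv=0$. The
quadratic form of a block of $\bV$ is a positive multiple of a variance under
$\bp_i$, so $\bA^\top\bv$ is constant on each block. The columns of $\bW$ sum to
zero on each block, since $\sum_jp_{ij}=1$. Hence
$\bv^\top\bJ_\beta\bv=(\bA^\top\bv)^\top\bW\bv=0$, and $\bv=\bzero$. The same
argument applies with $\pi_i$ in place of $K_i/K$. \qed

\subsection*{Proof of Lemma \ref{lem:bound}}

Put $t_u=(1-u)x+uy$. Since $d_\beta(x,x)=0$, integrating \eqref{eq:deriv} gives
\[
d_\beta(x,y)=(1+\beta)(y-x)^2\int_0^1u\,t_u^{\beta-1}\,du .
\]
As $0<t_u\le1$, for $0<u<1$ we have
$(1-u)^\beta x^\beta\le t_u^\beta\le t_u^{\beta-1}\le t_u^{-1}\le(uy)^{-1}$.
Multiply by $u$ and integrate, using
$\int_0^1u(1-u)^\beta\,du=1/\{(1+\beta)(2+\beta)\}$. \qed

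\subsection*{Proof of Proposition \ref{prop:rate}}

Choose $m>0$ smaller than every $\pi_i$ and every $p_{ij}(\bth_0)$. With
probability tending to one, all $K_i/K$ and all $\widehat p_{ij}$ exceed $m$.
Then, by Lemma~\ref{lem:bound}, every $\bth\in\Theta$ with
$\DPD(\bth)\le\DPD(\bth_0)$ satisfies
\begin{equation}\label{eq:chain}
\frac{m^{1+\beta}}{2+\beta}\,\|\bp(\bth)-\ph\|^2\;\le\;\DPD(\bth)\;\le\;\DPD(\bth_0)
\;\le\;\frac{1+\beta}{m}\,\|\be\|^2 .
\end{equation}
Hence $\|\bp(\bth)-\bp_0\|\le C_1\|\be\|$ for a constant $C_1$. The map $\Psi$ is
Lipschitz on a ball centered at $\bp_0$, and $\be\to\bzero$ in probability. So,
with probability tending to one, all such $\bth$ satisfy
\[
\|\bth-\bth_0\|=\|\Psi(\bp(\bth))-\Psi(\bp_0)\|\le C\|\be\| .
\]
In particular, with probability tending to one they all lie in a fixed closed
ball contained in $\Theta$. The minimum of $\DPD$ over the compact intersection
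of $S$ with this ball is then its minimum over $S$. Since $\bth_0\in S$, every
minimizer is one of these points $\bth$. Finally, $\be=O_p(K^{-1/2})$ by
\eqref{eq:clt}. \qed

\subsection*{Proof of Proposition \ref{prop:expansion}}

Put $\bde=\bth_K-\bth_0$. Since $\bh$ and $\bp$ are differentiable at $\bth_0$,
\[
\bh(\bth_K)=\bH_0^\top\bde+o_p(K^{-1/2}),\qquad
\ph-\bp(\bth_K)=\be-\bW_0\bde+o_p(K^{-1/2}).
\]
The matrices $\bB$ and $\bS$ are continuous in $\bth$ and in the weights $K_i/K$,
so $\bB(\bth_K)\to\bB_0$ and $\bS(\bth_K)\to\bS_0$ in probability. As $\be$ and
$\bde$ are $O_p(K^{-1/2})$,
\[
\bZ(\bth_K)=\bB_0\be+(\bH_0^\top-\bB_0\bW_0)\bde+o_p(K^{-1/2}).
\]
The middle term is zero by \eqref{eq:BW}. By \eqref{eq:clt} and \eqref{eq:BW},
$\sqrt K\,\bB_0\be\law N(\bzero,\bS_0)$, and $\bS_0$ is a positive definite
$r\times r$ matrix. The remaining claims follow from Slutsky's lemma. \qed

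\subsection*{Proof of Theorem \ref{thm:main}}

Put $\bM=\bH^\top\bJ_\beta^{-1}\bH$. At every $\bth$,
\[
\bQ^\top\bU_\beta=-\bM^{-1}\bB(\ph-\bp),\qquad
\bQ^\top\bK_\beta\bQ=\bM^{-1}\bS\,\bM^{-1}.
\]
The factors $\bM^{-1}$ cancel in Definition~\ref{def:rao}, and
$\bh(\tht)=\bzero$. Therefore $R_K^\beta(\tht)=T_K(\tht)$.
Proposition~\ref{prop:rate} with $S=\Theta_0$ gives the existence and the rate of
$\tht$, and Proposition~\ref{prop:expansion} gives the $\chi^2_r$ limit.

For the last assertion, $\Theta$ is open, so $\bU_\beta(\thh)=\bzero$. Hence
\begin{equation}\label{eq:waldT}
\bZ(\thh)=\bh(\thh),\qquad W_K^\beta(\thh)=T_K(\thh).
\end{equation}
By Proposition~\ref{prop:rate} with $S=\Theta$ and
Proposition~\ref{prop:expansion}, $T_K(\thh)-T_K(\tht)=o_p(1)$. \qed

\subsection*{Proof of Theorem \ref{thm:wald}}

By \eqref{eq:waldT} and Propositions~\ref{prop:rate} and~\ref{prop:expansion},
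under $H_0$ we have $\sqrt K\,\bh(\thh)\law N(\bzero,\bS_0)$ and
$W_K^\beta(\thh)\law\chi^2_r$. The choice $\bh(\bth)=\bth-\bth_0$ gives the limit
law of $\thh$, and hence that of $W_K^\beta(\bth_0)$.

If the true value $\bth^*$ violates the null hypothesis,
Proposition~\ref{prop:rate} applied at $\bth^*$ gives $\thh\to\bth^*$ in
probability. Either statistic, divided by $K$, then converges in probability to a
positive definite quadratic form at a nonzero vector. So the statistic tends to
infinity in probability. \qed

\subsection*{Proof of Remark \ref{rem:one}}

If $\bJ_0$ is nonsingular, then $\bW_0$ has rank $3$. This is all that the proof
of Lemma~\ref{lem:pd} needs at and near $\bth_0$. It also gives
$\|\bth-\bth_0\|\le C_2\|\bp(\bth)-\bp_0\|$ near $\bth_0$. For a consistent
minimizer, this inequality and \eqref{eq:chain} give the rate $O_p(K^{-1/2})$.
Lemma~\ref{lem:inverse} is used nowhere else.

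Now let $L=1$ and $R=3$. The vector $\bp(\bth)$ is in smooth one-to-one
correspondence with the three numbers $z_i=(\ln IT_1-\mu_i)/\sigma$. The ratio
$\rho=(z_3-z_2)/(z_2-z_1)$ depends on $\alpha_1$ alone. For fixed $\alpha_1$, the
map $(\alpha_0,\sigma)\mapsto(z_1,z_2-z_1)$ is a diffeomorphism onto
$\mathbb R\times(0,\infty)$. So $\bJ_\beta$ is nonsingular exactly where
$\rho'(\alpha_1)\ne0$, and two values of $\alpha_1$ with the same $\rho$ give the
same $\bp$ for suitable choices of $(\alpha_0,\sigma)$.

By \eqref{eq:mu}, $\rho$ tends to $(c_3-c_2)/(c_2-c_1)$ both as $\alpha_1\to0$
and as $\alpha_1\to-\infty$. It exceeds this limit in between, because
$c\mapsto\ln(\tau e^{-\alpha_1c}+1-\tau)$ is strictly convex. Thus $\rho$ takes
every value in some interval at least twice, and by Sard's theorem one of these
values is regular. \qed

\subsection*{Proof of Theorem \ref{thm:restricted}}

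Put $\bde=\tht-\bth_0$. Proposition~\ref{prop:expansion}, applied with the
function $\bth-\bth_0$ in place of $\bh$ and with $\bth_K=\tht$, gives
\[
\bde-\bJ_\beta(\tht)^{-1}\bU_\beta(\tht)=\bJ_0^{-1}\bA_0\be+o_p(K^{-1/2}).
\]
Multiply on the left by $\bP(\tht)$. At a constrained minimum,
$\bU_\beta(\tht)$ lies in the column space of $\bH(\tht)$. Since
$\bP\bJ_\beta^{-1}\bH=\bzero$, the score term disappears. Also,
$\bh(\tht)=\bh(\bth_0)$ implies $\bH(\tht)^\top\bde=o_p(K^{-1/2})$, so
$\bP(\tht)\bde=\bde+o_p(K^{-1/2})$. Hence
$\bde=\bP_0\bJ_0^{-1}\bA_0\be+o_p(K^{-1/2})$, and \eqref{eq:clt} gives the
result. \qed

\end{document}
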